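\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Natural Policy Gradient Explores by Itself:\\ Global Optimality from a Sampled Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman gradient policy optimization (BGPO) allows the mirror map to depend on the same trajectories as the gradient. We show that this dependence can solve the exploration problem. Take the REINFORCE gradient with a large constant baseline, and the quadratic mirror map given by the damped Fisher matrix of the same sampled trajectories. This is the plug-in natural policy gradient method. For every policy class with bounded scores, we prove that its mean step is, up to a vanishing error, the damped natural gradient of the return plus an elliptical exploration bonus, although the method never computes a bonus. With tabular softmax policies, it finds an $\epsilon$-optimal policy in \emph{every} finite episodic MDP from $\mathrm{poly}(S,A,H,1/\epsilon)$ trajectories. No assumption on coverage, mixing or the Fisher spectrum is needed. The same holds with momentum and one trajectory per iteration. In contrast, $\Omega(A^H)$ trajectories are necessary if the sampled Fisher matrix is replaced by its exact expectation, by its diagonal blocks, or by the identity.
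\end{abstract}

\section{Introduction}

Policy gradient (PG) methods improve a parametrized policy by local steps, and this makes exploration their main weakness. If the reward lies at the end of a long sequence of correct actions, the gradient at the initial policy is exponentially small \citep{kakade2002,agarwal2021}. The natural policy gradient (NPG) of \citet{kakade2001} removes the difficulty when gradients are exact. Its analyses for sampled gradients, however, assume a well-spread state distribution or a non-degenerate Fisher matrix \citep{agarwal2021,liu2020}. The usual alternative is to design a new algorithm around an explicit exploration device, such as a bonus or a policy cover \citep{agarwal2020,luo2021}.

\citet{huang2022} placed many PG methods in one framework, BGPO, in which every iteration is a mirror step with its own mirror map $\psi_k$. NPG is the case of a quadratic map given by the Fisher matrix. Their guarantees concern stationary points, and their bounds depend on $\psi_k$ only through its strong convexity. In their experiments the choice of $\psi_k$ matters greatly, and the best map is computed from the very gradient estimate that it preconditions. A step of this kind is biased, because the map and the gradient share their noise. This suggests the following question.

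\begin{center}
\fbox{\parbox{0.88\textwidth}{\emph{Can the mirror map alone make a policy gradient method explore, so that it reaches a globally optimal policy in every MDP from polynomially many trajectories?}}}
\end{center}

We show that it can, and that the most familiar data-dependent map suffices. Our contributions are as follows.
\begin{itemize}
\item[a)] We identify the bias of NPG when the Fisher matrix and the gradient are estimated from the same $n$ trajectories. For any policy class with bounded scores, a constant baseline $b$ acts as an elliptical bonus of weight $b/n$ (Theorem~\ref{th:bias}).
\item[b)] For tabular softmax policies, we prove that this method finds an $\epsilon$-optimal policy in every finite episodic MDP with polynomial sample complexity (Theorem~\ref{th:batch}). It keeps no critic, model or visit counts, and it uses only the total return of each trajectory. We prove the same for BGPO with momentum and one trajectory per iteration (Theorem~\ref{th:mom}).
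\item[c)] We prove that the \emph{exact} Fisher matrix leads to exponential sample complexity for all baselines, batch sizes and step sizes. So do the Euclidean map, diagonal adaptive maps, and the block-diagonal part of the sampled Fisher matrix (Theorem~\ref{th:lower}).
\end{itemize}
Thus the exploration comes from the off-diagonal blocks of the sampled Fisher matrix, which have expectation zero.

Table~\ref{tab:1} compares these results with earlier ones. Our polynomials have high degree, and algorithms designed for exploration have far better rates. What is new is that plug-in NPG needs no such design. To our knowledge, no polynomial bound valid in all finite episodic MDPs was known for it.

\begin{table}[t]
\centering\small
\caption{Guarantees for policy optimization with sampled gradients. In the second and third rows, the constants depend on the assumed quantities and can be exponential in the horizon $H$.}
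\label{tab:1}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Method} & \textbf{Reference} & \textbf{Exploration assumption} & \textbf{Guarantee}\\ \hline
BGPO, VR-BGPO & \citet{huang2022} & none & stationary point\\
NPG & \citet{agarwal2021} & coverage & global\\
Actor-critic & \citet{hu2022} & irreducible optimal policy & global\\
Explicit bonuses & \citet{luo2021} & none & global, polynomial\\ \hline
Exact Fisher map & Theorem~\ref{th:lower} & none & needs $\Omega(A^H)$ trajectories\\
Sampled Fisher map & Theorems~\ref{th:batch}, \ref{th:mom} & none & global, polynomial\\ \hline
\end{tabular}
\end{table}

\section{Related Works}

We review the two closest lines of work and credit the ideas that we borrow.

\subsection{Global Convergence and Exploration in PG Methods}

Later work on stationary policies has removed the importance weight assumption of variance-reduced methods \citep{paczolay2026} and obtained faster rates from trajectory reuse \citep{montenegro2026}. Global optimality is a different matter. \citet{agarwal2021} proved it for sample-based NPG under coverage conditions, and \citet{liu2020} under Fisher non-degeneracy. Softmax PG can take exponential time even with exact gradients \citep{li2023}. \citet{hu2022} analyzed an actor-critic method without explicit exploration, and they note that their mixing constants can be exponentially large on a combination lock. See \citet{ju2025} and \citet{hamza2026} for further progress on weakening exploration assumptions.

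Purpose-built policy optimization methods need no coverage \citep{agarwal2020,luo2021}. They attain square-root regret even when only total returns are observed \citep{lancewicki2025}, and recently without a model or a critic \citep{levy2026}. Randomized learning rates give another route to exploration for Q-learning \citep{tiapkin2023}. Our subject is the classical natural gradient update.

\subsection{Baselines and Estimated Preconditioners}

The Fisher matrix of the trajectory distribution was used by \citet{bagnell2003} and \citet{peters2008}. \citet{chung2021} observed that a baseline changes how quickly a stochastic PG method commits to an action, and \citet{mei2021} showed that on-policy NPG can commit to a suboptimal one. The effect studied here involves the coupling between different states.

The bias of an inverted sample covariance matrix is a classical topic, usually treated by leave-one-out identities as we do; see, e.g., \citet{derezinski2021}. \citet{firth1993} related the first-order bias of maximum likelihood to the Jeffreys penalty $\log\det F$, which also appears below. Explicit elliptical bonuses are standard \citep{jin2020,agarwal2020}, as is exploration by maximizing a concave function of the occupancy measure \citep{hazan2019}. Stopping a comparator policy at its first poorly covered state goes back to \citet{kearns2002}.

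\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $x\lesssim y$ means $x\le Cy$, and $x=O(y)$ means $|x|\le Cy$.

\subsection{Markov Decision Process}

We consider a finite MDP with horizon $H$, initial distribution $\rho_0$ and $A\ge2$ actions. Its $S$ states are divided into layers $\mathcal S_0,\dots,\mathcal S_{H-1}$. Each transition leads to the next layer, and the last one leads to a terminal state $s_H$. Rewards $r(s,a)$ are nonnegative, and every trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has return $r(\tau)=\sum_h r(s_h,a_h)\le1$. A discounted MDP truncated at time $H$, as in \citet{huang2022}, takes this form after appending the time to the state and shifting and rescaling the rewards.

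The transitions and rewards are unknown. The learner can only run policies from $\rho_0$ and observe $\tau$ and $r(\tau)$. A positive, differentiable policy $\pi_\theta$ with $\theta\in\R^d$ induces a trajectory distribution $p(\tau|\theta)$ and a value $J(\theta)=\E[r(\tau)]$. Let $J^*$ be the optimal value over all policies.

\subsection{Policy Gradients}

The score of a trajectory and the Fisher matrix are
\[
X(\tau|\theta)=\sum_{h=0}^{H-1}\nabla\log\pi_\theta(a_h|s_h),\qquad F(\theta)=\E[XX^\top].
\]
Since $\E X=0$, the REINFORCE estimator $g(\tau|\theta)=(r(\tau)-b)X(\tau|\theta)$ of \citet{williams1992} is unbiased for $\nabla J(\theta)$, whatever the constant baseline $b$. For a damping parameter $\nu>0$, define
\[
\Lambda(\theta)=F(\theta)+\nu I,\qquad \ell(\tau)=X(\tau|\theta)^\top\Lambda(\theta)^{-1}X(\tau|\theta).
\]
We call $\ell(\tau)$ the leverage of $\tau$. It is large when the score points in a direction that the current policy rarely produces. It is used only in the analysis.

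\section{BGPO with the Sampled Fisher Mirror Map}

Given an estimate $u_k$ of $-\nabla J(\theta_k)$ and a positive semidefinite matrix $M_k$, consider the $\nu$-strongly convex mirror map $\psi_k(\theta)=\frac12\theta^\top(M_k+\nu I)\theta$, with Bregman divergence $D_{\psi_k}$. The mirror step of BGPO is
\begin{equation}\label{eq:step}
\theta_{k+1}=\arg\min_{\theta\in\R^d}\Big\{\langle u_k,\theta\rangle+\frac1\eta D_{\psi_k}(\theta,\theta_k)\Big\}
=\theta_k-\eta(M_k+\nu I)^{-1}u_k .
\end{equation}

\subsection{SF-BGPO Algorithm}

Algorithm~\ref{alg:1} computes $u_k$ and the sampled Fisher (SF) matrix $M_k$ from one batch. Its direction is the ridge regression of $r(\tau)-b$ on the scores. It is thus the episodic natural gradient of \citet{peters2008} with damping, and with a fixed baseline in place of a fitted intercept.

\begin{algorithm}[h]
\caption{SF-BGPO (plug-in natural policy gradient)}\label{alg:1}
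\begin{algorithmic}[1]
\STATE \textbf{Input:} iterations $K$, batch size $n$, baseline $b$, damping $\nu$, step size $\eta$. Set $\theta_1=0$.
\FOR{$k=1,\dots,K$}
\STATE Draw $\tau_1,\dots,\tau_n$ independently from $p(\cdot|\theta_k)$, and let $X_i=X(\tau_i|\theta_k)$.
\STATE Set $u_k=-\frac1n\sum_i g(\tau_i|\theta_k)$ and $M_k=\frac1n\sum_iX_iX_i^\top$.
\STATE Compute $\theta_{k+1}$ by (\ref{eq:step}).
\ENDFOR
\STATE \textbf{Output:} a uniformly random iterate among $\theta_1,\dots,\theta_K$.
\end{algorithmic}
\end{algorithm}

\subsection{MSF-BGPO Algorithm}

Algorithm~\ref{alg:2} replaces both batch averages by momentum averages. It needs one trajectory per iteration.

\begin{algorithm}[h]
\caption{MSF-BGPO (momentum version)}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,b,\nu,\eta$ and momentum parameter $\beta$. Set $\theta_1=0$, $u_0=0$, $M_0=0$.
\FOR{$k=1,\dots,K$}
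\STATE Draw one trajectory $\tau_k$ from $p(\cdot|\theta_k)$, and let $X_k=X(\tau_k|\theta_k)$.
\STATE Set $u_k=(1-\beta)u_{k-1}-\beta g(\tau_k|\theta_k)$ and $M_k=(1-\beta)M_{k-1}+\beta X_kX_k^\top$.
\STATE Compute $\theta_{k+1}$ by (\ref{eq:step}).
\ENDFOR
\STATE \textbf{Output:} a uniformly random iterate among $\theta_1,\dots,\theta_K$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

All proofs are in Appendix~\ref{app}. Our assumptions concern only the policy class.

\begin{assumption}\label{as:score}
The scores are bounded: $\|X(\tau|\theta)\|\le C_x$ for all $\tau$ and $\theta$.
\end{assumption}

\begin{assumption}\label{as:softmax}
The policy is tabular softmax: $d=SA$ and $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$.
\end{assumption}

Assumption~\ref{as:score} follows from Assumption~1 of \citet{huang2022}. Assumption~\ref{as:softmax} implies Assumption~\ref{as:score} with $C_x^2=2H$.

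\subsection{The Implicit Bonus}

Fix $\theta$, independent trajectories $\tau_1,\dots,\tau_n\sim p(\cdot|\theta)$ with scores $X_i$, and positive weights $c_i$ that sum to one. Define
\begin{equation}\label{eq:w}
\hat w=\Big(\nu I+\sum_ic_iX_iX_i^\top\Big)^{-1}\sum_ic_i\big(r(\tau_i)-b\big)X_i .
\end{equation}
For $c_i=1/n$, a step of Algorithm~\ref{alg:1} is $\eta\hat w$.

\begin{theorem}\label{th:bias}
Under Assumption~\ref{as:score}, let $\kappa=\max\{C_x^2/\nu,\,d,\,2\}$. Suppose that $b\ge1$ and $\max_ic_i\le\bar c\le\kappa^{-2}$, and put $\lambda=b\sum_ic_i^2$. Then there is a deterministic function $\chi$ of the trajectory such that
\begin{equation}\label{eq:mean}
\E\hat w=\Lambda^{-1}\,\E\Big[X\big(r(\tau)+\lambda\ell(\tau)+\chi(\tau)\big)\Big]
\end{equation}
and
\[
\sup_\tau|\chi(\tau)|\lesssim\bar c\,\kappa^{3/2}+b\bar c\sqrt d\,\big(\bar c\kappa^2+\sqrt{\bar c\kappa}\big).
\]
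Moreover, $\|\hat w\|\le b/\sqrt\nu$ always. With $\sigma=1+b\sqrt{\bar cd}$,
\begin{equation}\label{eq:var}
\E\|\hat w\|_\Lambda^2\lesssim\sigma^2,\qquad \E\hat w_j^2\lesssim\sigma^2F_{jj}/\nu^2\quad\text{for every coordinate }j.
\end{equation}
\end{theorem}

\begin{remark}
Take $c_i=1/n$ and $b=\lambda n$. As $n\to\infty$, the error $\chi$ vanishes and the bonus $\lambda\ell$ remains. The reason is that a trajectory enters its own preconditioner, which shrinks its contribution by a factor of about $1-\ell(\tau)/n$. Every trajectory is penalized by $b$, so an unusual one is penalized less. With the exact Fisher matrix, the mean direction is $\Lambda^{-1}\nabla J$ for every $b$.
\end{remark}

\subsection{Convergence Analysis of SF-BGPO Algorithm}

\begin{theorem}\label{th:batch}
Under Assumption~\ref{as:softmax}, let $0<\epsilon\le1$ and $\lambda=\epsilon/d$. Run Algorithm~\ref{alg:1} with
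\[
\nu\le\frac{\lambda^2}{(Ad)^2},\qquad n\ge\Big(\frac{2H}\nu\Big)^2,\qquad b=\lambda n,\qquad
\eta\le\frac{\nu}{bdH^2},\qquad K\ge\frac{\iota}{\eta\lambda^2d},
\]
where $\iota=1+\ln(1+1/\nu)$. Then, in every MDP,
\[
\frac1K\sum_{k=1}^K\E\big[J^*-J(\theta_k)\big]\le C\epsilon .
\]
\end{theorem}

\begin{remark}
The conditions ask for small damping, a large batch, a small step and a long run. Only the baseline is set to a particular value. With the extreme admissible choices, the number of trajectories is $nK=O(\iota H^6A^{10}d^{21}\epsilon^{-11})$. We have not optimized the exponents.
\end{remark}

\begin{remark}
The proof has three steps. First, for softmax policies the mean step (\ref{eq:mean}) is an approximate natural gradient of
\begin{equation}\label{eq:Jlam}
J_\lambda(\theta)=J(\theta)+\lambda\ln\det\big(I+F(\theta)/\nu\big),
\end{equation}
so most iterates are nearly stationary for $J_\lambda$. Second, such a point is nearly optimal unless the policy has almost eliminated some action at a state that it visits noticeably often. This exception is real, since the damped log-determinant is bounded and all nearly deterministic policies are nearly stationary. Third, a potential built from elementary symmetric polynomials shows that the iterates spend little time in the exceptional set.
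\end{remark}

\subsection{Convergence Analysis of MSF-BGPO Algorithm}

\begin{theorem}\label{th:mom}
There is an absolute constant $c$ with the following property. Under Assumption~\ref{as:softmax}, let $0<\epsilon\le1$ and $\lambda=\epsilon/d$. Run Algorithm~\ref{alg:2} with
\[
\nu=\frac{\lambda^2}{(Ad)^2},\qquad \beta=\frac{\nu^2}{8H^2},\qquad b=\frac{\lambda(2-\beta)}\beta,\qquad
\eta=\lambda^{c},\qquad K=\Big\lceil\frac{\iota}{\eta\lambda^2d}\Big\rceil,
\]
where $\iota=1+\ln(1+1/\nu)$. Then, in every MDP, $\frac1K\sum_{k=1}^K\E[J^*-J(\theta_k)]\le C\epsilon$.
\end{theorem}

\begin{remark}
Hence BGPO with one trajectory per iteration finds an $\epsilon$-optimal policy from $(SA/\epsilon)^{O(1)}$ trajectories. The horizon enters through $S\ge H$.
\end{remark}

\section{Effects of the Mirror Map}

We now show that the usual simplifications of $M_k$ destroy the guarantee. Call an algorithm \emph{forward} if, for each $h$, the policy that it uses on the layer $\mathcal S_h$ is determined by
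\begin{itemize}
\item[(i)] a random seed and the returns of the earlier episodes;
\item[(ii)] the prefixes $(s_0,a_0,\dots,s_h,a_h)$ of the earlier episodes;
\item[(iii)] $\rho_0$ and the true transition probabilities out of the layers $0,\dots,h-1$.
\end{itemize}

\begin{theorem}\label{th:lower}
For every forward algorithm and every $N$, there is an MDP with at most two states per layer and $J^*=1$ in which each of the first $N$ policies played has expected value at most $NA^{-H}$.
\end{theorem}

\begin{remark}
Under Assumption~\ref{as:softmax}, the block of $g(\tau|\theta)$ at a state of $\mathcal S_h$ depends only on $r(\tau)$, on $(s_h,a_h)$ and on the policy at that state. So BGPO is forward whenever its mirror map is a sum of per-state terms, each determined by (i)--(iii). This holds for all constant baselines, batch sizes, step sizes and momentum parameters. It covers the Euclidean map, the diagonal adaptive map of \citet{huang2022}, and the block-diagonal part of $M_k$, which is the estimate formed from per-step scores. It also covers the exact Fisher matrix, by (\ref{eq:block}) below. Each of these needs $\Omega(A^H)$ trajectories to reach value $1/2$.

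The baseline is needed as well. If $b$ is zero or the average return of the batch, Algorithm~\ref{alg:1} does not move until it sees a nonzero return.
\end{remark}

\section{Conclusion}

Estimating the Fisher mirror map and the policy gradient from the same trajectories turns a constant baseline into an exploration bonus. This takes natural policy gradient from exponential to polynomial sample complexity in finite episodic MDPs. The bonus appears for every policy class with bounded scores, but we prove global optimality only for tabular softmax policies and a polynomially large baseline. The best exponents, the smallest sufficient baseline, and global guarantees under function approximation remain open.

\appendix
\section{Appendix}\label{app}

We begin with two standard facts.

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp2012}]\label{lem:chernoff}
Let $Z_j$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|Z_j\|\le\delta$, and let $\mu$ be the least eigenvalue of $\sum_j\E Z_j$. The least eigenvalue of $\sum_jZ_j$ is at most $\mu/2$ with probability at most $de^{-\mu/(8\delta)}$.
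\end{lemma}

For independent centered random vectors $Z_j$, expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\E\Big\|\sum_jZ_j\Big\|^4\le3\Big(\sum_j\E\|Z_j\|^2\Big)^2+\sum_j\E\|Z_j\|^4 .
\end{equation}

\subsection{Analysis of the Implicit Bonus}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
Let $y_i=r(\tau_i)-b$, so that $|y_i|\le b$. The vector $\hat w$ minimizes $\sum_ic_i(y_i-X_i^\top w)^2+\nu\|w\|^2$. Comparison with $w=0$ gives $\nu\|\hat w\|^2\le b^2$.

\emph{Step 1: change of variables.} Put
\[
Y=\Lambda^{-1/2}X,\quad \hat v=\Lambda^{1/2}\hat w,\quad D=\nu\Lambda^{-1},\quad \Sigma=\E[YY^\top],\quad \delta=\bar c\kappa\le1/\kappa .
\]
Then $D+\Sigma=I$, $D\succeq I/(1+\kappa)$, $\E\|Y\|^2\le d$, and $\ell(\tau)=\|Y\|^2\le Y^\top D^{-1}Y\le\kappa$. For $i\in\{0,1,\dots,n\}$ define the leave-one-out quantities
\[
B_i=D+\sum_{j\ne i}c_jY_jY_j^\top,\qquad g_i=\sum_{j\ne i}c_jy_jY_j,\qquad v_i=B_i^{-1}g_i,\qquad \omega_i=\|B_i^{-1}\| .
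\]
Nothing is left out for $i=0$, so $v_0=\hat v$. With $c_0=0$ we have $\bar B_i:=\E B_i=I-c_i\Sigma\succeq I/2$.

\emph{Step 2: moments.} Split $D$ into deterministic pieces of norm at most $\delta$ and apply Lemma~\ref{lem:chernoff}. It gives $\omega_i\le4$, except with probability $\kappa e^{-\kappa/16}$. Since always $\omega_i\le1+\kappa$, we get $\|\omega_i\|_{L^4}\lesssim1$.

Because $\E Y=0$ and $\Sigma\preceq I$, we have $\|\E g_i\|\le\|\E[r(\tau)Y]\|\le1$. By (\ref{eq:fourth}),
\[
\E\|g_i-\E g_i\|^4\lesssim(\bar cb^2d)^2+\bar c^3b^4\kappa d\lesssim\sigma^4 .
\]
Therefore
\begin{equation}\label{eq:v}
\|g_i\|_{L^4}\lesssim\sigma,\qquad\|v_i\|_{L^2}\lesssim\sigma .
\end{equation}
The case $i=0$ is the first bound in (\ref{eq:var}).

Fix a vector $x$, and put $x'=\bar B_i^{-1}x$ and $\zeta=(B_i-\bar B_i)x'$. By (\ref{eq:fourth}), $\E\|\zeta\|^4\lesssim(\delta^2+\delta^3)\|x\|^4$. Also $\E\zeta=0$, and
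\[
B_i^{-1}x-x'=-B_i^{-1}\zeta,\qquad x^\top B_i^{-1}x-x^\top x'=-\zeta^\top x'+\zeta^\top B_i^{-1}\zeta .
\]
Together with $|x^\top x'-\|x\|^2|\le2\bar c\|x\|^2$, these identities give
\begin{equation}\label{eq:inv}
\|B_i^{-1}x-x'\|_{L^2}\lesssim\sqrt\delta\,\|x\|,\qquad \E[x^\top B_i^{-1}x]=(1+O(\delta))\|x\|^2 .
\end{equation}
Writing $x^\top v_i=x'^\top g_i+(B_i^{-1}x-x')^\top g_i$, we also obtain
\begin{equation}\label{eq:meanv}
|x^\top\E v_i|\lesssim(1+\sqrt\delta\,\sigma)\|x\| .
\end{equation}

\emph{Step 3: residuals.} For $i\ge1$ let $\varrho_i=y_i-Y_i^\top\hat v$ and $h_i=c_iY_i^\top B_i^{-1}Y_i\in[0,\delta]$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
\varrho_i=\frac{y_i-Y_i^\top v_i}{1+h_i},\qquad \hat v=v_i+c_i\varrho_iB_i^{-1}Y_i .
\end{equation}
Condition on $\tau_i$, which is independent of $(B_i,g_i)$, and write $x=Y_i$. Then $\|x\|\le\sqrt\kappa$ and
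\[
\varrho_i=y_i-x^\top v_i-y_ih_i+h_i\,x^\top v_i+O\big(\delta^2(b+|x^\top v_i|)\big).
\]
By (\ref{eq:inv}),
\[
\E[-y_ih_i\,|\,\tau_i]=bc_i\|x\|^2+O(\delta+b\delta^2).
\]
Next, $h_i$ is the sum of the constant $c_ix^\top x'=O(\delta)$ and a term of $L^2$ norm $O(\delta^{3/2})$. So (\ref{eq:v}) and (\ref{eq:meanv}) give
\[
\big|\E[h_i\,x^\top v_i\,|\,\tau_i]\big|\lesssim\delta\sqrt\kappa\,(1+\sqrt\delta\,\sigma).
\]
Since $\sqrt\kappa\,\sigma=\sqrt\kappa+b\sqrt{\delta d}$, we conclude that
\begin{equation}\label{eq:res}
\E[\varrho_i|\tau_i]=y_i+bc_i\ell(\tau_i)-Y_i^\top\E v_i+O\big(\delta\sqrt\kappa+b\delta^2\sqrt d\big).
\end{equation}

We now replace $\E v_i$ by $\E\hat v$. We have $\E[B_i^{-1}Y_i]=0$, and (\ref{eq:loo}) gives $|\varrho_i+b|\le1+b\delta+|Y_i^\top v_i|$. Fix $x$ with $\|x\|\le\sqrt\kappa$. The Cauchy--Schwarz inequality in $\tau_i$, with $\Sigma\preceq I$, yields
\begin{align*}
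|x^\top(\E\hat v-\E v_i)|&=c_i\big|\E\big[(B_i^{-1}x)^\top Y_i\,(\varrho_i+b)\big]\big|
\le\bar c\sqrt\kappa\;\E\big[\omega_i(1+b\delta+\|v_i\|)\big]\\
&\lesssim\bar c\sqrt\kappa\,(\sigma+b\delta)\le\delta+b\bar c\sqrt{\delta d}+b\delta^2 .
\end{align*}
With (\ref{eq:res}), this shows that
\[
\E[\varrho_i|\tau_i]=r(\tau_i)-b+bc_i\ell(\tau_i)-Y_i^\top\E\hat v+\chi_i(\tau_i),\qquad
|\chi_i|\lesssim\delta\sqrt\kappa+b\sqrt d\,(\delta^2+\bar c\sqrt\delta).
\]

\emph{Step 4: the mean.} The normal equations are $D\hat v=\sum_ic_i\varrho_iY_i$. Take expectations and put $\chi=\sum_ic_i\chi_i$. Since $\E Y=0$,
\[
D\,\E\hat v=\E\big[Y(r+\lambda\ell+\chi)\big]-\Sigma\,\E\hat v .
\]
As $D+\Sigma=I$, this is (\ref{eq:mean}). Substituting $\delta=\bar c\kappa$ gives the bound on $\chi$.

\emph{Step 5: single coordinates.} In the original variables the normal equations are $\nu\hat w=\sum_ic_i\varrho_iX_i$, where $\varrho_i=-b+(r(\tau_i)-Y_i^\top\hat v)$. By the Cauchy--Schwarz inequality,
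\[
\nu^2\hat w_j^2\le2b^2\Big(\sum_ic_iX_{i,j}\Big)^2+4\sum_ic_iX_{i,j}^2\,\big(1+\hat v^\top B_0\hat v\big).
\]
The first term has mean at most $2b^2\bar cF_{jj}$. For each $i\ge1$,
\[
\hat v^\top B_0\hat v=g_0^\top B_0^{-1}g_0\le2\omega_i\|g_i\|^2+2\bar cb^2,
\]
because $B_0\succeq B_i$ and $c_iY_i^\top B_0^{-1}Y_i\le1$. The right side is independent of $\tau_i$ and has mean $O(\sigma^2)$. This proves the second bound in (\ref{eq:var}).
\end{proof}

\subsection{Convergence Analysis of SF-BGPO Algorithm}

In this subsection and the next, Assumption~\ref{as:softmax} holds, $\lambda d=\epsilon\le1$, and $\nu\le\lambda^2/(Ad)^2$. Hence $\kappa=2H/\nu\ge\lambda^{-2}$. Note that $A,H\le d$.

For a fixed $\theta$, let $\pi_s=\pi_\theta(\cdot|s)$. Let $q(s)$ be the probability of visiting $s$, and $q(s,a)=q(s)\pi_s(a)$. When $s$ is understood we write $q$, $q_a$ and $\pi_a$. The block of $X$ at $s$ equals $x_{s,a}=\mathbf 1_a-\pi_s$ if $(s,a)$ is visited, and zero if $s$ is not visited. Here $\mathbf 1_a$ is a standard basis vector. All scores, and hence all steps and iterates, lie in the subspace
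\[
\mathcal V=\Big\{v\in\R^d:\ \sum_av_{s,a}=0\text{ for all }s\Big\}.
\]

The per-step scores are martingale differences, and a trajectory visits one state in each layer. Hence $F$ is block diagonal, with blocks
\begin{equation}\label{eq:block}
F_s=q(s)\big(\operatorname{diag}\pi_s-\pi_s\pi_s^\top\big)=\sum_{a<a'}q(s)\pi_a\pi_{a'}(\mathbf 1_a-\mathbf 1_{a'})(\mathbf 1_a-\mathbf 1_{a'})^\top .
\end{equation}
Consequently the leverage is additive:
\[
\ell(\tau)=\sum_h\ell(s_h,a_h),\qquad \ell(s,a)=x_{s,a}^\top\Lambda_s^{-1}x_{s,a},\qquad \E\,\ell(\tau)=\tr(\Lambda^{-1}F)\le d .
\]
Let $V$, $Q$ and $\Delta=Q-V$ be the value, action-value and advantage functions of $\pi_\theta$ for the reward $r(s,a)+\lambda\ell(s,a)$. With $J_\lambda$ as in (\ref{eq:Jlam}), define
\[
\xi(\theta)=\|\nabla J_\lambda(\theta)\|_{\Lambda^{-1}} .
\]
Since $F\preceq I$, we have $0\le J_\lambda\le\iota$.

\begin{lemma}\label{lem:grad}
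We have $\nabla J_\lambda=\E[X(r+\lambda\ell)]$. Its block at $s$ is $F_sQ(s,\cdot)$, with entries $q_a\Delta(s,a)$. Moreover,
\begin{equation}\label{eq:adv}
q\,\Delta(s,a)\ge\frac{\lambda q(1-\pi_a)^2}{q_a+\nu}-q-\lambda d .
\end{equation}
\end{lemma}

\begin{proof}
Write $F=\E\sum_hx_hx_h^\top$, where $x_h\in\R^d$ is the score of step $h$. Differentiate in a direction $v$. The derivative of $x_h$ depends only on $s_h$, and $\E[x_h|s_h]=0$. So the terms containing this derivative vanish, and
\[
F'=\E\Big[(X^\top v)\sum_hx_hx_h^\top\Big],\qquad (\ln\det\Lambda)'=\tr(\Lambda^{-1}F')=\E[(X^\top v)\,\ell(\tau)] .
\]
This proves the first claim. The block form is the policy gradient theorem for the reward $r+\lambda\ell$, held fixed.

By the Cauchy--Schwarz inequality, $(1-\pi_a)^2=(\mathbf 1_a^\top x_{s,a})^2\le(q_a+\nu)\ell(s,a)$. All rewards are nonnegative, so $Q(s,a)\ge\lambda\ell(s,a)$ and $qV(s)\le q+\lambda\E\ell(\tau)\le q+\lambda d$. These three inequalities give (\ref{eq:adv}).
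\end{proof}

\begin{lemma}\label{lem:smooth}
The gradient and the Hessian of $J_\lambda$ have norm $O(H^2)$. If $H\|v\|_\infty\le1$, then
\[
J_\lambda(\theta+v)\ge J_\lambda(\theta)+\langle\nabla J_\lambda(\theta),v\rangle-C\,\frac{\lambda dH^2}{\nu}\,\|v\|_{\Lambda(\theta)}^2 .
\]
\end{lemma}

\begin{proof}
Primes denote derivatives in the direction $v$. We have $J'=\E[rX^\top v]$ and
\[
J''=\E\big[r\,(X^\top v)^2\big]-\E\Big[r\sum_h\operatorname{Var}_{a\sim\pi_{s_h}}(v_{s_h,a})\Big].
\]
Both expectations lie in $[0,v^\top Fv]$. Hence $|J'|\le\|v\|$ and $|J''|\le v^\top Fv$.

Each coefficient $q(s)\pi_a\pi_{a'}$ in (\ref{eq:block}) is a nonnegative combination of products of at most $H+1$ action probabilities. Each probability satisfies $|(\ln\pi_a)'|\le2\|v\|_\infty$ and $|(\ln\pi_a)''|\le\|v\|_\infty^2$. Therefore
\[
\pm F'\preceq CH\|v\|_\infty F,\qquad \pm F''\preceq CH^2\|v\|_\infty^2F .
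\]
It follows that $|(\ln\det\Lambda)'|\lesssim dH\|v\|_\infty$ and
\[
|(\ln\det\Lambda)''|=\big|\tr(\Lambda^{-1}F'')-\tr\big((\Lambda^{-1}F')^2\big)\big|\lesssim dH^2\|v\|_\infty^2 .
\]
This gives the first claim. If $H\|v\|_\infty\le1$, then also $F(\theta+tv)\preceq CF(\theta)$ for $0\le t\le1$. Taylor's theorem, $\|v\|_\infty^2\le\|v\|_\Lambda^2/\nu$ and $\lambda dH^2\ge\nu$ give the second claim.
\end{proof}

We next construct the potential that controls small action probabilities. Let $E_j$ be the elementary symmetric polynomial of degree $j$. Define
\[
\phi_j(p)=\frac{E_j(p)^{1+1/j}}{E_{j+1}(p)},\qquad \Phi(\theta)=\sum_s\sum_{j=1}^{A-1}\phi_j(\pi_s)>0 .
\]
For two actions, $\Phi=\sum_s1/(\pi_s(1)\pi_s(2))$.

\begin{lemma}\label{lem:pot}
For each $\theta$ there are numbers $\mu_{s,a}\in[0,2A]$ such that, for all $v\in\mathcal V$,
\begin{equation}\label{eq:pot}
\langle\nabla\Phi,v\rangle=-\sum_{s,a}\mu_{s,a}\frac{v_{s,a}}{\pi_s(a)},\qquad
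|v^\top\nabla^2\Phi\,v|\le6A^2\sum_{s,a}\frac{v_{s,a}^2}{\pi_s(a)} .
\end{equation}
In addition:
\begin{itemize}
\item[1)] If $\mathcal B$ is a nonempty proper subset of the actions and $\pi_s(a)\ge p_0$ for all $a\in\mathcal B$, then $\sum_{a\notin\mathcal B}\mu_{s,a}\ge p_0/A$.
\item[2)] For $v\in\mathcal V$, $|\langle\nabla\Phi,v\rangle|\le2\sqrt A\,\Phi\|v\|$ and $|v^\top\nabla^2\Phi\,v|\le6A\Phi\|v\|^2$.
\item[3)] $\nu\Phi(0)\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $s$, and write $p=\pi_s$ and $v=v_s$. Let $T_j$ be a random set of $j$ actions, drawn with probability proportional to $\prod_{a\in T_j}p_a$. Put
\[
N_j(a)=\Pr(a\notin T_j)=\frac{E_j(p_{-a})}{E_j(p)},
\]
where $p_{-a}$ omits the coordinate $a$. We have $E_j(p)=E_j(p_{-a})+p_aE_{j-1}(p_{-a})$. So Newton's inequality $E_{j-1}E_{j+1}\le E_j^2$, applied to $p_{-a}$, gives $N_{j+1}(a)\le N_j(a)$. Since $E_j(p)\le(\sum_ap_a)^j=1$,
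\begin{equation}\label{eq:key}
p_aN_j(a)\phi_j(p)=E_j(p)^{1/j}\,\Pr(a\in T_{j+1})\le1 .
\end{equation}

The function $\phi_j$ is homogeneous of degree zero, so $\phi_j(p)=\phi_j(e^{\theta_s})$. The first two derivatives of $\ln E_j(e^{\theta_s})$ in the direction $v$ are the mean and the variance of $\sum_{a\in T_j}v_a=-\sum_{a\notin T_j}v_a$. Thus
\[
(\ln\phi_j)'=-\sum_a\gamma_j(a)v_a,\qquad
\gamma_j(a)=\Big(1+\frac1j\Big)N_j(a)-N_{j+1}(a)\in\Big[\frac{N_j(a)}j,\,2N_j(a)\Big].
\]
Define $\mu_{s,a}=\sum_jp_a\gamma_j(a)\phi_j(p)$. The first formula in (\ref{eq:pot}) then holds, and (\ref{eq:key}) gives $0\le\mu_{s,a}\le2A$.

The variances for $T_j$ and $T_{j+1}$ are both at most $A\sum_aN_j(a)v_a^2$. Also $((\ln\phi_j)')^2\le4A\sum_aN_j(a)v_a^2$. Hence
\[
|\phi_j''|\le6A\,\phi_j\sum_aN_j(a)v_a^2 .
\]
With (\ref{eq:key}) this gives the second formula in (\ref{eq:pot}). With $N_j\le1$, the last two bounds give 2).

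For 1), let $j=|\mathcal B|$. Then $E_j(p)\ge p_0^j$, and $T_{j+1}$ always contains an action outside $\mathcal B$. By (\ref{eq:key}),
\[
\sum_{a\notin\mathcal B}\mu_{s,a}\ge\frac{E_j(p)^{1/j}}j\sum_{a\notin\mathcal B}\Pr(a\in T_{j+1})\ge\frac{p_0}A .
\]
For 3), uniform $p$ has $p_aN_j(a)\ge A^{-2}$. So $\Phi(0)\le SA^3=A^2d\le1/\nu$.
\end{proof}

Define
\[
t_{s,a}=\frac{\nu}{q(s,a)+\nu},\qquad \Gamma(\theta)=\sum_{s,a}\mu_{s,a}\,q(s)\,t_{s,a}^2 .
\]
The next lemma bounds the optimality gap by $\xi$ and $\Gamma$. It involves no distribution mismatch coefficient.

\begin{lemma}\label{lem:gap}
For every $\theta$,
\[
J^*-J(\theta)\le2\lambda d+\frac{32\,\xi^2}\lambda+\frac{320Ad\,\Gamma}\lambda .
\]
\end{lemma}

\begin{proof}
Since $J^*-J\le1$, we may assume that $\xi^2<\lambda/32$. Call a state $s$ \emph{covered} if $q(s,a)\ge\nu$ for all $a$. Let $m$ be the sum of $q(s)$ over the uncovered states.

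\emph{Step 1: we show that}
\begin{equation}\label{eq:gap1}
J^*-J\le\lambda d+2\xi^2/\lambda+\min\{1,4m/\lambda\}.
\end{equation}
We may assume that $m\le\lambda/4$. Let $s$ be covered. For a vector $v$ with zero sum,
\[
v^\top F_sv=\min_{y\in\R}\sum_aq_a(v_a-y)^2\ge\nu\|v\|^2 .
\]
So $\Lambda_s^{-1}\succeq F_s^+/2$ on such vectors, where $F_s^+$ is the pseudoinverse. Since $F_s\mathbf 1_a=q_ax_{s,a}$,
\begin{equation}\label{eq:lev}
\frac{1-\pi_a}{q_a}=x_{s,a}^\top F_s^+x_{s,a}\le2\ell(s,a).
\end{equation}
Let $Q_s=Q(s,\cdot)$. The contribution of $s$ to $\xi^2$ is $\xi_s^2=Q_s^\top F_s\Lambda_s^{-1}F_sQ_s\ge Q_s^\top F_sQ_s/2$. By the Cauchy--Schwarz inequality and (\ref{eq:lev}),
\begin{equation}\label{eq:adv2}
\Delta(s,a)=x_{s,a}^\top Q_s\le2\xi_s\sqrt{\ell(s,a)}\le\frac\lambda2\,\ell(s,a)+\frac{2\xi_s^2}\lambda .
\end{equation}

Let $U(s)$ be the probability that $\pi_\theta$, started at $s$, visits an uncovered state. Thus $U=1$ on uncovered states. For covered $s$, let $U(s,a)$ be the same probability when the first action is $a$. Then $q_aU(s,a)\le m$ and $U(s)\ge\pi_aU(s,a)$. By (\ref{eq:lev}),
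\begin{equation}\label{eq:U}
U(s,a)-U(s)\le\frac{m(1-\pi_a)}{q_a}\le2m\,\ell(s,a)\le\frac\lambda2\,\ell(s,a).
\end{equation}

Run an optimal policy, and write $\E^*$ for the expectation. Let $\hat h$ be the first time at which its state is uncovered, with $\hat h=H$ if there is none. Put $W=V+U$ and $W(s_H)=0$. Telescoping up to $\hat h$, and then using (\ref{eq:adv2}) and (\ref{eq:U}), we get
\begin{align*}
\E^*\Big[\sum_{h<\hat h}(r+\lambda\ell)(s_h,a_h)+W(s_{\hat h})-W(s_0)\Big]
&=\E^*\sum_{h<\hat h}\big[\Delta(s_h,a_h)+U(s_h,a_h)-U(s_h)\big]\\
&\le\lambda\,\E^*\sum_{h<\hat h}\ell(s_h,a_h)+\frac{2\xi^2}\lambda .
\end{align*}
The leverage terms cancel. If $\hat h<H$, then $W(s_{\hat h})\ge1$, which is at least the remaining reward. Finally, $\E W(s_0)\le J+\lambda d+m$. Hence $J^*\le J+\lambda d+m+2\xi^2/\lambda$, which implies (\ref{eq:gap1}).

\emph{Step 2: we bound $m$.} For an uncovered state $s$, let $\mathcal B_s=\{a:q_a\ge\nu\}$. The states with $\mathcal B_s=\emptyset$ contribute at most $d\nu$ to $m$. Let $m'$ be the contribution of the other uncovered states. Fix one of them, and put
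\[
p_0=\frac{\lambda}{16(q+\lambda d)}\le\frac12 .
\]
We claim that $\pi_a\ge p_0$ for all $a\in\mathcal B_s$. If $a\in\mathcal B_s$ and $\pi_a<p_0$, then Lemma~\ref{lem:grad} gives
\[
\partial_{s,a}J_\lambda\ge\frac{\lambda q_a(1-\pi_a)^2}{q_a+\nu}-\pi_a(q+\lambda d)\ge\frac\lambda8-\frac\lambda{16}=\frac\lambda{16}.
\]
The corresponding diagonal entry of $\Lambda$ is at most $2q_a\le2qp_0\le\lambda/8$. By the Cauchy--Schwarz inequality, $\xi^2\ge(\lambda/16)^2/(\lambda/8)=\lambda/32$. This contradiction proves the claim.

For $a\notin\mathcal B_s$ we have $t_{s,a}>1/2$. By part 1) of Lemma~\ref{lem:pot}, the state $s$ therefore contributes at least $qp_0/(4A)$ to $\Gamma$. Summing over these states and using $q\le m'$,
\[
\Gamma\ge\frac{\lambda}{64A}\cdot\frac{m'}{m'+\lambda d}.
\]
We also have $\min\{1,4m'/\lambda\}\le5d\,m'/(m'+\lambda d)$, as is seen by treating $m'\le\lambda/4$ and $m'>\lambda/4$ separately. Therefore
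\[
\min\{1,4m/\lambda\}\le\frac{4d\nu}\lambda+\frac{320Ad\,\Gamma}\lambda\le\lambda d+\frac{320Ad\,\Gamma}\lambda .
\]
Substituting this into (\ref{eq:gap1}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $z=\Lambda^{-1}\E[X(r+\lambda\ell+\chi)]$, where $\bar\chi:=\sup|\chi|\lesssim\lambda\sqrt d$. Then
\begin{align}
\langle\nabla J_\lambda,z\rangle&\ge\frac{\xi^2}2-C\lambda^2d,\label{eq:d1}\\
\nu\langle\nabla\Phi,z\rangle&\le-\frac{\lambda}{2\nu}\,\Gamma+C\Big(A\lambda d^2+\frac{A^2\xi^2}\lambda\Big).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grad}, $\Lambda z=\nabla J_\lambda+\E[X\chi]$. Since $F\preceq\Lambda$, we have $\|\E[X\chi]\|_{\Lambda^{-1}}\le\bar\chi$. Hence $\langle\nabla J_\lambda,z\rangle\ge\xi^2-\bar\chi\xi$, which gives (\ref{eq:d1}). It also follows that
\begin{equation}\label{eq:z}
\nu\|z\|^2\le\|z\|_\Lambda^2\lesssim\xi^2+\lambda^2d .
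\end{equation}

Fix $s$, and write $t_a=t_{s,a}$ and $\bar z=\sum_a\pi_az_{s,a}$. The coordinate $(s,a)$ of the equation for $z$ reads
\[
(q_a+\nu)z_{s,a}=q_a\big(\Delta(s,a)+\bar z\big)+\E[X_{s,a}\chi],
\]
and $\E|X_{s,a}|\le2q_a$. Using (\ref{eq:adv}) and $t_a\le1$,
\[
\frac{\nu z_{s,a}}{\pi_a}\ge qt_a\big(\Delta(s,a)-|\bar z|-2\bar\chi\big)
\ge\frac\lambda\nu\,qt_a^2(1-\pi_a)^2-\lambda d-qt_a\big(1+2\bar\chi+|\bar z|\big).
\]
For the first term, $qt_a^2(1-\pi_a)^2\ge qt_a^2-2q_at_a^2\ge qt_a^2-\nu/2$. For the last term, Young's inequality, $q\le1$ and $\bar\chi\lesssim1$ give
\[
qt_a\big(1+2\bar\chi+|\bar z|\big)\le\frac\lambda{2\nu}\,qt_a^2+\frac{C\nu}\lambda\big(1+\|z_s\|^2\big).
\]
Since $\nu\le\lambda^2$, we obtain
\[
\frac{\nu z_{s,a}}{\pi_a}\ge\frac\lambda{2\nu}\,qt_a^2-C\lambda d-\frac{C\nu\|z_s\|^2}\lambda .
\]
Multiply by $\mu_{s,a}\in[0,2A]$ and sum over $(s,a)$. As $z\in\mathcal V$, the bound (\ref{eq:d2}) follows from (\ref{eq:pot}), (\ref{eq:z}) and $A\le d$.
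\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:batch}]
Condition on $\theta_k$, and apply Theorem~\ref{th:bias} with $c_i=\bar c=1/n\le\kappa^{-2}$ and $b=\lambda n\ge1$. It gives
\[
\bar\chi\lesssim\kappa^{-1/2}+\lambda\sqrt d\lesssim\lambda\sqrt d,\qquad \sigma^2\lesssim\lambda^2nd=b\lambda d .
\]
So Lemma~\ref{lem:drift} applies to $z=\E\hat w$. Moreover,
\[
H\eta\|\hat w\|\le H\eta b/\sqrt\nu\le1,\qquad \eta\sigma^2\lesssim\nu\lambda/H^2 .
\]
Write $\xi_k=\xi(\theta_k)$ and $\Gamma_k=\Gamma(\theta_k)$.

By Lemma~\ref{lem:smooth}, (\ref{eq:var}) and (\ref{eq:d1}),
\[
\E[J_\lambda(\theta_{k+1})\,|\,\theta_k]-J_\lambda(\theta_k)
\ge\eta\Big(\frac{\xi_k^2}2-C\lambda^2d-C\frac{\lambda dH^2}\nu\,\eta\sigma^2\Big)
\ge\eta\Big(\frac{\xi_k^2}2-C\lambda^2d\Big).
\]
Sum over $k$. Since $0\le J_\lambda\le\iota\le\eta K\lambda^2d$,
\begin{equation}\label{eq:avgxi}
\frac1K\sum_{k=1}^K\E\xi_k^2\lesssim\lambda^2d .
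\end{equation}

Along the segment from $\theta_k$ to $\theta_{k+1}$, each action probability changes by a factor of at most $e^2$. By (\ref{eq:pot}) and (\ref{eq:var}), the second-order Taylor remainder of $\nu\Phi$ has mean at most
\[
C\nu\eta^2A^2\sum_{s,a}\frac{\sigma^2q(s,a)}{\nu^2\pi_s(a)}=\frac{C\eta^2A^3H\sigma^2}\nu\lesssim\eta A^3\lambda\le\eta A\lambda d^2 .
\]
With (\ref{eq:d2}), this gives
\[
\nu\,\E[\Phi(\theta_{k+1})\,|\,\theta_k]-\nu\Phi(\theta_k)\le-\frac{\eta\lambda}{2\nu}\,\Gamma_k+C\eta\Big(A\lambda d^2+\frac{A^2\xi_k^2}\lambda\Big).
\]
Sum over $k$, and use $\Phi>0$, $\nu\Phi(0)\le1\le\eta K\lambda^2d$ and (\ref{eq:avgxi}). We find
\begin{equation}\label{eq:avgG}
\frac1K\sum_{k=1}^K\E\Gamma_k\lesssim\nu Ad^2 .
\end{equation}
Finally, Lemma~\ref{lem:gap}, (\ref{eq:avgxi}) and (\ref{eq:avgG}) give
\[
\frac1K\sum_{k=1}^K\E[J^*-J(\theta_k)]\lesssim\lambda d+\frac{\nu A^2d^3}\lambda\le2\lambda d=2\epsilon .\qedhere
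\]
\end{proof}

\subsection{Convergence Analysis of MSF-BGPO Algorithm}

We use the parameters of Theorem~\ref{th:mom}, with $c\ge1$. The letter $P$ denotes a quantity bounded by $\lambda^{-O(1)}$, where the exponent does not depend on $c$. Its value may change between occurrences. Since $\lambda\le1/d\le1/2$, each of $d$, $1/\nu$, $1/\beta$, $b$ and $\eta K$ is at most $P$, and so is any absolute constant.

Let $N=\lceil\beta^{-1}\ln(1/\eta)\rceil$. Then $(1-\beta)^N\le\eta\le1/2$ and $\eta N^2\le P\sqrt\eta$. Define
\[
c_j=\frac{\beta(1-\beta)^{N-j}}{1-(1-\beta)^N}\quad(1\le j\le N),\qquad
b^\circ=\frac\lambda{\sum_jc_j^2}=b\,\frac{1-(1-\beta)^N}{1+(1-\beta)^N}.
\]
Let $z(\theta)$ be the mean of (\ref{eq:w}) for $N$ independent trajectories from $p(\cdot|\theta)$, with these weights and the baseline $b^\circ$. Theorem~\ref{th:bias} applies with $\bar c=2\beta=\kappa^{-2}$, since $b^\circ\ge b/3\ge1$. As $b^\circ\bar c\le4\lambda$, it gives $\bar\chi\lesssim\lambda\sqrt d$. Hence $z(\theta)$ satisfies (\ref{eq:d1}) and (\ref{eq:d2}).

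\begin{lemma}\label{lem:avg}
Let $f$ be a function on $\mathcal V$ whose gradient and Hessian have norm at most $P$. For all $k\le K$, the iterates of Algorithm~\ref{alg:2} satisfy
\[
\Big|\E f(\theta_k)-f(\theta_1)-\eta\sum_{t=1}^k\E\langle\nabla f(\theta_t),z(\theta_t)\rangle\Big|\le P\sqrt\eta .
\]
\end{lemma}

\begin{proof}
For the analysis, continue the algorithm for $N$ further iterations. Let $w_t=-(M_t+\nu I)^{-1}u_t$. This is a ridge regression with total weight at most one, so $\|w_t\|\le b/\sqrt\nu\le P$. In $N$ iterations, $\theta$ therefore moves by at most $P\eta N$.

Fix $t$ and put $t'=t+N-1$. Let $w^\circ$ be the vector (\ref{eq:w}) formed from $\tau_t,\dots,\tau_{t'}$, with weights $c_j$, baseline $b^\circ$, and all scores evaluated at $\theta_t$. Compare it with $w_{t'}$. The weights differ by $O(\eta)$ in total, including those of the discarded trajectories. The baselines differ by at most $2b\eta$. The scores differ by at most $P\eta N$, because the softmax score is $1$-Lipschitz in $\theta$. Both inverted matrices are at least $\nu I$. Hence
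\[
\|w_{t'}-w^\circ\|\le P\eta N .
\]

The total variation distance between $p(\cdot|\theta)$ and $p(\cdot|\theta')$ is at most $C_x\|\theta-\theta'\|$. Condition on the history before $\tau_t$, and couple the trajectories one at a time. The law of $(\tau_t,\dots,\tau_{t'})$ is then within total variation distance $P\eta N^2$ of that of $N$ independent draws from $p(\cdot|\theta_t)$. Since $\|w^\circ\|\le P$, the conditional mean of $w_{t'}$ is within $P\eta N^2\le P\sqrt\eta$ of $z(\theta_t)$.

By Taylor's theorem, $f(\theta_{t'+1})-f(\theta_{t'})$ is within $P\eta^2N$ of $\eta\langle\nabla f(\theta_t),w_{t'}\rangle$. Thus
\[
\big|\E[f(\theta_{t+N})-f(\theta_{t+N-1})]-\eta\,\E\langle\nabla f(\theta_t),z(\theta_t)\rangle\big|\le P\eta^{3/2}.
\]
Sum over $t\le k$ and use $\eta K\le P$. Replacing $f(\theta_{k+N})$ by $f(\theta_k)$, and $f(\theta_N)$ by $f(\theta_1)$, costs at most $P\eta N$.
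\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mom}]
The derivatives of $\Phi$ are unbounded, so we compress it. Put $L=\eta KAd\le P$ and
\[
\Omega(\theta)=L\ln\Big(1+\frac{\nu\Phi(\theta)}L\Big),\qquad \vartheta(\theta)=\Big(1+\frac{\nu\Phi(\theta)}L\Big)^{-1}\in(0,1].
\]
Then $\nabla\Omega=\vartheta\nu\nabla\Phi$, $\Omega\ge0$ and $\Omega(0)\le1$. By part 2) of Lemma~\ref{lem:pot}, the gradient and the Hessian of $\Omega$ on $\mathcal V$ have norm at most $10AL$. With Lemma~\ref{lem:smooth}, this shows that Lemma~\ref{lem:avg} applies to both $J_\lambda$ and $\Omega$. Choose the absolute constant $c$ so large that its error term is at most one in both cases.

For $f=J_\lambda$ and $k=K$, inequality (\ref{eq:d1}) gives (\ref{eq:avgxi}) as before. For $f=\Omega$, inequalities (\ref{eq:d2}) and (\ref{eq:avgxi}) give, for every $k\le K$,
\[
\E\Omega(\theta_k)+\frac{\eta\lambda}{2\nu}\sum_{t=1}^k\E[\vartheta(\theta_t)\Gamma_t]\lesssim1+\eta KA\lambda d^2\lesssim L\epsilon .
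\]
The event $\vartheta(\theta_k)<1/2$ is the event $\Omega(\theta_k)>L\ln2$. By Markov's inequality it has probability $O(\epsilon)$. Taking $k=K$ also gives
\[
\frac1K\sum_{k=1}^K\E[\vartheta(\theta_k)\Gamma_k]\lesssim\nu Ad^2 .
\]
By Lemma~\ref{lem:gap} and $J^*-J\le1$,
\[
J^*-J(\theta_k)\le\mathbf 1\{\vartheta(\theta_k)<1/2\}+2\lambda d+\frac{32\,\xi_k^2}\lambda+\frac{640Ad\,\vartheta(\theta_k)\Gamma_k}\lambda .
\]
After taking expectations and averaging over $k$, each term on the right is $O(\epsilon)$.
\end{proof}

\subsection{Lower Bound for Forward Algorithms}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use the standard combination lock. Each layer has a good state and a bad state, and episodes start in the good state. Choose secret actions $a_0^*,\dots,a_{H-1}^*$ independently and uniformly. The action $a_h^*$ at the good state of layer $h$ leads to the next good state. Every other state-action pair leads to the next bad state. The only nonzero reward equals one and is given for $a_{H-1}^*$ at the last good state. Thus $J^*=1$.

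Fix the seed of the algorithm and the uniform random variables used to draw its actions. Consider a modified run in which every return is reported as zero. By induction on the episode, and on $h$ within an episode, the prefix $(s_0,a_0,\dots,s_h,a_h)$ of every episode is a function of $a_0^*,\dots,a_{h-1}^*$ only. Indeed, this is true of $s_h$ and of each of the items (i)--(iii) that determine the policy on $\mathcal S_h$.

Therefore, given the earlier secret actions, the event $a_h=a_h^*$ has probability $1/A$. Each episode of the modified run opens the lock with probability $A^{-H}$. The true run agrees with the modified run up to and including the first episode that opens the lock. So the true run earns a reward within $N$ episodes with probability at most $NA^{-H}$.

Averaging over the randomness fixed above, some fixed choice of the secret actions satisfies the same bound. For this MDP, the expected value of the policy played in any of the first $N$ episodes is the probability of a reward in that episode, which is at most $NA^{-H}$.
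\end{proof}

\end{document}
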